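\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rad}{\hat{\mathfrak{R}}}
\newcommand{\radpop}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Least Squares with Mixture Data: A Short Proof}
\author{Claude}
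\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single linear model is often fitted to data pooled from
sub-populations that follow different linear models. Vardhan, Ghosh and
Mazumdar bounded the excess risk of least squares on such a mixture of
hyperplanes in terms of the noise level and the spread of the
hyperplanes. We give a short, self-contained proof of their theorem,
with explicit constants and a better dependence on the failure
probability. We bound an exponential moment of one observation and
integrate the bound over the parameter space. No eigenvalue estimate,
covering argument, Bernstein inequality or union bound is needed. We
also examine their bound for general mixtures, which is linear in the
total variation distance. It fails as stated, and it holds when the
distance is replaced by its square root.
\end{abstract}

\section{Introduction}
\label{sec:intro}
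The textbook analysis of linear regression starts from one regressor and
noise that is independent of the covariates. Pooled data, such as the
records of many users in federated learning, may have a different
regressor for each source. If one model is fitted to all of it, the
disagreement between the sources acts as additional noise. This noise is
unbounded and depends on the covariates, which is the obstacle in the
analysis.

Vardhan, Ghosh and Mazumdar~\cite{vgm} study this situation in the
following model.

\begin{definition}[Mixture of Hyperplanes]\label{def:model}
Fix $w_1^\star,\dots,w_m^\star\in\R^d$, weights $a_j\ge0$ with sum $1$,
and $\nu>0$. The learner observes $(x_i,y_i)_{i=1}^n$, where
\[
y_i=\ip{w^\star_{j_i}}{x_i}+\xi_i .
\]
Here $x_i\sim\cN(0,\nu^2I_d)$, $\Pr(j_i=j)=a_j$, the noise $\xi_i$ is
$\zeta^2$-sub-Gaussian, and all these variables are independent. The
heterogeneity is $\Delta_w=\max_{j,j'}\norm{w_j^\star-w_{j'}^\star}$.
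\end{definition}

Our goal is a simple proof of their excess risk bound for this model,
\cite[Theorem~IV.3]{vgm}. We regard it as the main theorem of that
paper, since the others are short deductions from textbook bounds and a
total variation comparison.

\subsection{Summary of Contributions}

\textbf{Statistical rate for a mixture of hyperplanes:}
In Section~\ref{sec:planes}, we state one moment inequality for the
excess risk, from which \cite[Theorem~IV.3]{vgm} follows by Markov's
inequality. The proof has two steps. First, a one-dimensional
calculation bounds the exponential moment of the loss difference at any
fixed parameter. Second, the exponential of the negative empirical loss
is proportional to a Gaussian density centered at the least squares
estimator, so Jensen's inequality transfers the bound to the estimator.
The only property of the sample covariance needed in this step, apart
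from invertibility, is Hadamard's \emph{upper} bound on its determinant.
Appendix~\ref{app:main} contains the whole argument.

\textbf{Generalization with mixtures:}
Section~\ref{sec:gen} is independent of the above and concerns the
general bound \cite[Theorem~II.3]{vgm}. We give a counterexample to that
bound and prove a corrected version, whose dependence on the total
variation distance is optimal up to a constant.

\subsection{Other related work}
The proof in~\cite{vgm} splits the error into a noise term and a bias
term. It takes the bounds on the noise term and on the inverse sample
covariance from Hsu, Kakade and Zhang~\cite{hkz}. It then splits the
bias term again and applies sub-exponential and sub-Gaussian norm
bounds, obtained by covering the sphere. One step there needs repair:
the proof of \cite[Lemma~C.1]{vgm} treats $\ip{u}{x}\ip{w}{x}$ as
$\nu^2\ip{u}{w}$ times a $\chi^2_1$ variable, which fails for nonzero
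orthogonal $u,w$.

The shortest earlier route that we know is the standard analysis of
random design least squares; see \cite{hkz,oliveira,mourtada} for
versions under various assumptions. It bounds the smallest eigenvalue of
the sample covariance from below, and the empirical correlation between
covariates and residuals from above. In the present model both bounds
follow from the argument used for sub-Gaussian covariance estimation
\cite[Sec.~4.6]{vershynin}. That argument shows that products of
sub-Gaussian variables are sub-exponential, applies Bernstein's
inequality, constructs a net, takes a union bound, and passes from the
net to the sphere. It gives the rate in~\eqref{eq:tail} up to constants.
Our contribution is therefore the proof, which needs none of these
steps, and not the rate.

Integrating pointwise exponential moment bounds over a parameter space
is a classical idea. It appears in Ibragimov and Has'minskii's treatment
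of Bayes estimators~\cite[Ch.~I]{ih} and throughout PAC-Bayesian
analysis~\cite{catoni,zhang}. The work closest to ours is Catoni's bound
for least squares, \cite[Prop.~5.9.1]{catoni}, as stated in
\cite[Theorem~1.2]{ac}. The determinant of the empirical Gram matrix
already appears there. That bound requires all near-minimizers of the
empirical risk to lie in a class of bounded sup-norm diameter, an event
that must be controlled separately. Our pointwise bound holds and is
integrable on all of $\R^d$, so no localization is required.
Ziemann~\cite{ziemann} also avoids the smallest eigenvalue, in a mutual
information bound on the expected error in Gaussian autoregression.

\noindent\emph{Notation:} We write $[r]=\{1,\dots,r\}$, and
$\norm{\cdot}$ is the Euclidean norm. A real random variable $\xi$ is
$\zeta^2$-sub-Gaussian if $\E e^{s\xi}\le e^{s^2\zeta^2/2}$ for all
$s\in\R$. Logarithms are natural, and integrals without limits are over
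$\R^d$.

\section{Mixture of Hyperplanes}
\label{sec:planes}
In this section, the data follow Definition~\ref{def:model}. Let
$\hat w$ minimize $\sum_{i=1}^n(y_i-\ip{w}{x_i})^2$ over $w\in\R^d$. It
is almost surely unique when $n\ge d$. The population risk is
\[
F(w)=\tfrac12\E(y-\ip{w}{x})^2
=\tfrac{\nu^2}{2}\sum_{j}a_j\norm{w-w_j^\star}^2+\tfrac12\E\xi^2 .
\]
Its minimizer is $w^\star=\sum_ja_jw_j^\star$, and
\begin{equation}\label{eq:excess}
F(w)-F(w^\star)=\tfrac{\nu^2}{2}\norm{w-w^\star}^2 .
\end{equation}
Noise and heterogeneity enter our bound only through
\[
\tau^2=\zeta^2+\nu^2\Delta_w^2 .
\]
We assume $\tau>0$, since otherwise $\hat w=w^\star$ almost surely.

\begin{theorem}\label{thm:main}
If $n\ge4d$, then
\begin{equation}\label{eq:moment}
\E\Big(1+\frac{F(\hat w)-F(w^\star)}{10\tau^2}\Big)^{n/8}\le2^d .
\end{equation}
Consequently, if $\delta\in(0,1)$ and $n\ge4(d+\log(1/\delta))$, then
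with probability at least $1-\delta$,
\begin{equation}\label{eq:tail}
F(\hat w)-F(w^\star)\le
256\,(\zeta^2+\nu^2\Delta_w^2)\,\frac{d+\log(1/\delta)}{n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\delta\le1/2$ we have
$d+\log(1/\delta)\le3d\log(1/\delta)$. Applying this to the sample size
and to the heterogeneity term gives the theorem of Vardhan, Ghosh and
Mazumdar.

\begin{corollary}[{\cite[Theorem~IV.3]{vgm}}]\label{cor:vgm}
Let $0<\delta\le1/2$ and $n\ge12d(\log d+\log(1/\delta))$. With
probability at least $1-\delta$, the excess risk $F(\hat w)-F(w^\star)$
is at most
\[
256\,\frac{\zeta^2(d+\log(1/\delta))}{n}
+768\,\frac{d\nu^2\Delta_w^2}{n}\log\frac1\delta .
\]
\end{corollary}

\textbf{Discussion:} The statement in~\cite{vgm} has a further term
$\zeta^2\sqrt{d\log(1/\delta)}/n$, which is not needed. In
Theorem~\ref{thm:main}, the product $d\log(1/\delta)$ becomes a sum and
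the sample size has no factor $\log d$. The homogeneous setting is the
case $\Delta_w=0$. Thus, when $\Delta_w\le\zeta/\nu$, the
bound~\eqref{eq:tail} for the mixture is at most twice the bound for a
single component. This is the threshold found in~\cite{vgm}.

\begin{remark}\label{rem:delta}
In Corollary~\ref{cor:vgm}, $1/2$ may be replaced by any fixed
$\delta_0<1$ at the cost of other constants. Such a restriction is
implicit in the $\mathcal O(\cdot)$ of~\cite{vgm}, because a
heterogeneity term proportional to $\log(1/\delta)$ cannot be valid as
$\delta\to1$ (Appendix~\ref{app:delta}). The bound~\eqref{eq:tail} holds
for every $\delta\in(0,1)$.
\end{remark}

\section{Generalization with Mixture Data}
\label{sec:gen}
We now consider $n$ independent samples from an arbitrary mixture
$\tD=\sum_ja_j\cD_j$, and put $\gamma_j=\norm{\cD_j-\tD}_{TV}$. Let
$L_n$ and $L$ be the empirical and population losses on a class $\cF$,
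and suppose that the functions in the loss class $\cH$ are bounded in
absolute value by $B'$. With independent uniform signs $\sigma_i$, let
\[
\rad_n(\cH)=\frac1n\E_\sigma\sup_{h\in\cH}
\Big|\sum_{i=1}^n\sigma_ih(x_i,y_i)\Big| .
\]
Its expectations under $\tD$ and $\cD_j$ are $\radpop_n(\cH)$ and
$\radpop_n^{(j)}(\cH)$. Let $B(n)$ bound $\rad_n(\cH)$ for every sample.

The first assertion of \cite[Theorem~II.3]{vgm} is that, for $\delta>0$,
with probability at least $1-\exp(-n\delta^2/(2B'^2))$,
\begin{equation}\label{eq:claimed}
\sup_{f\in\cF}|L_n(f)-L(f)|
\le2\radpop^{(j)}_n(\cH)+4B(n)\gamma_j+\delta .
\end{equation}
Its proof uses $\gamma_j$ as the distance between the laws of two
samples of size $n$. That distance can be much larger, and the
conclusion is affected.

\begin{proposition}\label{prop:counter}
Fix an integer $q\ge2$ and let $\gamma=1/q$. For each multiple $n$ of
$q$ there is a problem with $m=2$, $\gamma_1=\gamma_2=\gamma$, $B'=1$,
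$B(n)=\sqrt\gamma$ and $\radpop_n^{(1)}(\cH)=0$ such that, for every
$\epsilon>0$, as $n\to\infty$,
\[
\Pr\Big(\sup_{f\in\cF}|L_n(f)-L(f)|\ge\gamma/e-\epsilon\Big)\to1 .
\]
\end{proposition}

For $\gamma=1/400$, $\delta=\gamma/10$ and $j=1$, the right side
of~\eqref{eq:claimed} is $0.3\gamma<\gamma/e$. So~\eqref{eq:claimed}
fails with probability tending to one. The following correction holds.

\begin{theorem}\label{thm:gen}
For $\delta>0$, with probability at least $1-\exp(-n\delta^2/(2B'^2))$,
every $j\in[m]$ satisfies
\[
\sup_{f\in\cF}|L_n(f)-L(f)|
\le2\radpop^{(j)}_n(\cH)+4B(n)\sqrt{\gamma_j}+\delta .
\]
\end{theorem}

\begin{remark}
In Proposition~\ref{prop:counter} we have $\gamma/e=B(n)\sqrt\gamma/e$,
so the square root cannot be improved. Both results are proved in
Appendix~\ref{app:gen}.
\end{remark}

\newpage
\onecolumn
\appendices

\section{Proofs for Mixture of Hyperplanes}

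\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We first rescale. Let $c=\sqrt{20}\,\tau$ and
\[
z_i=\frac{x_i}{\nu},\qquad
b_i=\frac{\nu(w^\star_{j_i}-w^\star)}{c},\qquad
\varepsilon_i=\ip{b_i}{z_i}+\frac{\xi_i}{c},\qquad
\hat u=\frac{\nu(\hat w-w^\star)}{c}.
\]
Since $w^\star$ is the mean of $w^\star_{j_i}$, we have $\E b_i=0$ and
$\norm{b_i}\le\nu\Delta_w/c$. Hence
$\norm{b_i}^2+\zeta^2/c^2\le1/20$. By~\eqref{eq:excess},
$F(\hat w)-F(w^\star)=10\tau^2\norm{\hat u}^2$. Let $Z$ be the
$n\times d$ matrix with rows $z_i$, which almost surely has rank $d$.
Then $\hat u$ maximizes the quadratic
\[
Q(u)=\norm{\varepsilon}^2-\norm{\varepsilon-Zu}^2
=\sum_{i=1}^n\big(2\varepsilon_i\ip{z_i}{u}-\ip{z_i}{u}^2\big).
\]

\begin{lemma}\label{lem:point}
For every fixed $u\in\R^d$, we have
$\E e^{Q(u)}\le(1+\norm{u}^2)^{-n/2}$.
\end{lemma}

\begin{proof}
By independence it suffices to treat one summand, so we take $n=1$ and
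drop the index. Write $u=t\theta$ with $\norm\theta=1$, and put
$g=\ip{z}{\theta}$ and $\beta=\ip{b}{\theta}$. Then
\[
Q(u)=(2t\beta-t^2)g^2+2tgr,\qquad\text{where }
r=\ip{b-\beta\theta}{z}+\xi/c .
\]
Given $b$, the variable $g$ is standard normal, while $r$ is
$\frac1{20}$-sub-Gaussian and independent of $g$, because
$b-\beta\theta\perp\theta$. So
$\E[e^{2tgr}\mid b,g]\le e^{t^2g^2/10}$.

Put $A=1+\frac95t^2$ and $Y=4t\beta$. Then $\E Y=0$ and
$Y^2\le\frac45t^2\le\frac45t^2A$, so $A^2-Y^2\ge A(1+t^2)$. In
particular $|Y|<A$, and
\[
\E[e^{Q(u)}\mid b]
\le\frac1{\sqrt{2\pi}}\int_{\R}e^{-(A-Y)g^2/2}\,dg
=\frac1{\sqrt{A-Y}}
=\sqrt{\frac{A+Y}{A^2-Y^2}}
\le\sqrt{\frac{1+Y/A}{1+t^2}} .
\]
Finally, $\E\sqrt{1+Y/A}\le1$ by concavity, since $\E Y=0$.
\end{proof}

\paragraph{From a fixed parameter to the estimator}
Let $k=n/4\ge d$, let $\phi(u)=(1+\norm u^2)^k$, which is convex, and
let $V=\sqrt{\det(Z^\top Z)}$. Since $\hat u$ maximizes $Q$ and
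$Q(0)=0$,
\[
Q(\hat u+v)=Q(\hat u)-\norm{Zv}^2\ge-\norm{Zv}^2
\qquad\text{for all }v\in\R^d .
\]
For fixed data, $\pi^{-d/2}Ve^{-\norm{Zv}^2}$ is a centered Gaussian
density in $v$. By Jensen's inequality,
\[
\frac{\phi(\hat u)}{V}
\le\pi^{-d/2}\int\phi(\hat u+v)\,e^{-\norm{Zv}^2}\,dv
\le\pi^{-d/2}\int\phi(u)\,e^{Q(u)}\,du .
\]
The last integral no longer involves $\hat u$. Taking expectations, with
Tonelli's theorem and Lemma~\ref{lem:point}, gives
\[
\E\frac{\phi(\hat u)}{V}
\le\pi^{-d/2}\int\frac{du}{(1+\norm u^2)^{k}}
\le\pi^{-d/2}\Big(\int_\R\frac{ds}{1+ks^2}\Big)^d
=\Big(\frac{4\pi}{n}\Big)^{d/2}.
\]
The middle step uses
$(1+\norm u^2)^k\ge(1+\frac kd\norm u^2)^d\ge\prod_{l=1}^d(1+ku_l^2)$,
which is Bernoulli's inequality followed by AM--GM.

\paragraph{Completing the proof}
The volume $V$ spanned by the columns of $Z$ is at most the product of
their lengths (Hadamard's inequality). These lengths are independent and
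have mean at most $\sqrt n$, so $\E V\le n^{d/2}$. By Cauchy--Schwarz,
\[
\E(1+\norm{\hat u}^2)^{n/8}=\E\sqrt{\phi(\hat u)}
\le\Big(\E\frac{\phi(\hat u)}{V}\cdot\E V\Big)^{1/2}
\le(4\pi)^{d/4}\le2^d ,
\]
which is~\eqref{eq:moment}. By Markov's inequality, with probability at
least $1-\delta$ we have $\norm{\hat u}^2\le e^s-1$, where
$s=8(d+\log(1/\delta))/n$. If $n\ge4(d+\log(1/\delta))$, then $s\le2$
and so $e^s-1\le3.2s$. Multiplying by $10\tau^2$
gives~\eqref{eq:tail}.\qed

\subsection{Proof of Remark~\ref{rem:delta}}
\label{app:delta}
For $\delta\le\delta_0$, use
$d+\log(1/\delta)\le(1+1/\log(1/\delta_0))\,d\log(1/\delta)$ in
Theorem~\ref{thm:main}. To see that a restriction is needed, take $d=3$,
$\nu=1$, $\zeta=0$, and the regressors $\pm(1,0,0)$ with equal weights.
By the law of large numbers and the central limit theorem,
$\sqrt n\,\hat w$ converges in law to $\cN(0,\mathrm{diag}(3,1,1))$.
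Thus, for any constant $C$,
\[
\lim_{n\to\infty}\Pr\big(n\norm{\hat w}^2\le C\log(1/\delta)\big)
=\mathcal O\big((1-\delta)^{3/2}\big)\qquad\text{as }\delta\to1 ,
\]
which is eventually smaller than $1-\delta$.\qed

\section{Proofs for Generalization}
\label{app:gen}

\subsection{Proof of Proposition~\ref{prop:counter}}
Let $k=\gamma n$. The covariates lie in $\{0,1,\dots,k\}$ and every
label is $0$. Let $\cF$ consist of all $\{0,1\}$-valued functions with
$f(0)=0$, under the zero-one loss, so that $\cH$ can be identified with
$\cF$. Let $\cD_1$ be the point mass at $0$, let
$\cD_2=(1-2\gamma)\cD_1+2\gamma\,\mathrm{Unif}([k])$, and take equal
weights. Then $\gamma_1=\gamma_2=\gamma$ and $\radpop_n^{(1)}(\cH)=0$.
If the point $l$ occurs $N_l$ times in a sample, then
\[
\rad_n(\cH)\le\frac1n\sum_{l=1}^k\E_\sigma
\Big|\sum_{i:\,x_i=l}\sigma_i\Big|
\le\frac1n\sum_{l=1}^k\sqrt{N_l}\le\sqrt{k/n}=\sqrt\gamma .
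\]
Each $l\in[k]$ has mass $1/n$ under $\tD$. Let $M$ be the number of
these points that the sample misses. The indicator $f$ of the missed
points has $L_n(f)=0$ and $L(f)=M/n$. We have $\E M=k(1-1/n)^n$. The
events of missing two distinct points are negatively correlated, since
$(1-2/n)^n\le(1-1/n)^{2n}$, so $\operatorname{Var}M\le k$. By
Chebyshev's inequality, $M/n\to\gamma/e$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}
We use two published results. By \cite[Theorem~4.10]{wainwright},
$\sup_f|L_n(f)-L(f)|\le2\radpop_n(\cH)+\delta$ with probability at least
$1-\exp(-n\delta^2/(2B'^2))$. By Khinchin's inequality with its best
constant~\cite{szarek}, $\E|\sigma_1+\dots+\sigma_r|\ge\sqrt{r/2}$. We
apply the latter to repeated sample points, a standard device for
worst-case Rademacher complexities (see, e.g.,~\cite{sst}).

For a list $S=(s_1,\dots,s_k)$ of data points, let
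$\rho(S)=\E_\sigma\sup_h|\sum_i\sigma_ih(s_i)|$. This is subadditive
under concatenation, and by Jensen's inequality it does not increase
when points are deleted. Suppose $1\le k\le n$, and form $S^+$ by
repeating each point $r=\lfloor n/k\rfloor\ge n/(2k)$ times. The sums
$T_i$ of the signs attached to the copies of $s_i$ are independent and
symmetric. Averaging over their absolute values by Jensen's inequality,
we get
\[
nB(n)\ge\rho(S^+)
=\E\sup_h\Big|\sum_{i=1}^k\sigma_i|T_i|\,h(s_i)\Big|
\ge\sqrt{r/2}\;\rho(S),
\]
where the $\sigma_i$ are fresh signs. Hence
$\rho(S)\le2\sqrt{kn}\,B(n)$, which also holds for $k=0$.

Now couple samples $S\sim\tD^{\,n}$ and $S'\sim\cD_j^{\,n}$
coordinatewise, so that each coordinate differs with probability
$\gamma_j$. Let $K$ be the number of differing coordinates. Splitting
$S$ into its agreeing and differing coordinates gives
$\rho(S)\le\rho(S')+2\sqrt{Kn}\,B(n)$. Since
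$\E\sqrt K\le\sqrt{n\gamma_j}$, we conclude that
\[
\radpop_n(\cH)\le\radpop_n^{(j)}(\cH)+2B(n)\sqrt{\gamma_j}
\qquad\text{for every }j\in[m].
\]
Substituting this into the first cited result proves the theorem.\qed

\end{document}
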